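# How Many Partial Orders Does a Majority Graph Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A pairwise scoring rule sees a profile of partial orders only through its pairwise counts, and the extension of Kemeny's rule sees only the majority margins. In this paper, we ask how many voters are needed to produce arbitrary margins or counts on $m$ alternatives. With linear orders, producing every tournament takes $\Theta(m/\log m)$ voters. We show that with partial orders it takes $\Theta(\log m/\log\log m)$. More generally, for all $m$ and $w$, we determine up to an absolute constant factor the number of voters needed to produce every weighted majority graph with integer weights at most $w$. The upper bound adapts OpenAI's recent construction for multicolor Ramsey numbers. The lower bound follows from a discrepancy theorem for majorities of partial orders, and it applies to explicit examples such as the Paley tournaments. Finally, we relate the problem of prescribing the counts themselves to binary codes. For fixed $w$, this problem takes $(1+o(1))\log_2 m$ voters.

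## 1 Introduction

When there are many alternatives, an agent may be unable or unwilling to compare all of them. Xia and Conitzer [19] developed a maximum likelihood approach to voting in this setting, where each vote is a partial order. Their approach leads to *pairwise scoring rules*. These rules depend only on the *generalized weighted majority graph* (GWMG), which records how often each alternative is placed above each other one. Some of them, including the extension of Kemeny's rule, depend only on the margins, that is, on the *weighted majority graph* (WMG). It is therefore natural to ask which graphs a small electorate can produce. In particular, how large must the electorate be before transitivity of the votes stops restricting the input to the rule?

For linear orders this question is classical. McGarvey [12] showed that every tournament is a majority relation, and Stearns [15] and Erdős and Moser [7] showed that the worst case takes $\Theta(m/\log m)$ voters. Debord [6] treated weighted graphs. Alon [1] showed that the largest margin that can be guaranteed on all arcs is a $\Theta(1/\sqrt m)$ fraction of the electorate. Bachmeier et al. [4] used realizations with few voters to prove hardness results. For incomplete votes, Larson, Matteo, and Shelah [11] studied which symmetric classes of votes generate all majority relations, and Totschnig, Vasishta, and Vetta [18] studied the width of the partial orders needed to rationalize a preference matrix. We are not aware of an earlier analogue of the Erdős–Moser theorem for partial orders.

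Existing tools leave an exponential gap. Covering a digraph by directed cuts (see, e.g., [3]) shows that $O(\log m)$ partial orders produce any tournament. Stearns's counting argument now gives only a constant lower bound, because there are $2^{(1/4+o(1))m^2}$ partial orders [10]. Fox and Pham [8] find two sets that are homogeneous in each of $n$ partial orders, but their guarantee of $m/(20\ln m)^{12^{n+1}}$ elements is vacuous once $n$ exceeds a constant multiple of $\log\log m$.

In this paper, we close this gap for all weights. Let $\rho=2+(\ln m)/w$. We prove that the number of partial orders needed to produce all integer margins bounded by $w$ is
$$\Theta\left(\frac{w\rho}{\ln\rho}\right).$$
Almost every tournament needs between $(1-o(1))\ln m/\ln\ln m$ and $(6+o(1))\ln m/\ln\ln m$ voters. In contrast, producing all pairwise counts bounded by $w$ takes $\Theta(w\rho)$ voters.

The saving of a factor $\ln\rho$ comes from disagreement among the voters. For an example, suppose that we want the cycle $a\to b\to c\to d\to e\to a$, with all other pairs tied. If no two voters contradict each other, then no vote contains two consecutive arcs, so three voters are needed. If contradictions are allowed, then two suffice. The first reports $a\succ b\succ c$ and $d\succ e$, and the second reports $c\succ d$, $e\succ a$, and $c\succ a$. The last comparison cancels the one that transitivity forced on the first voter.

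## 2 Preliminaries

Let $\mathcal X$ be a set of $m\ge2$ alternatives, let $w$ be a positive integer, and write $[k]=\{1,\dots,k\}$. A *vote* is a strict partial order $W$ on $\mathcal X$, viewed as a set of pairs $(u,v)$, also written $u\succ v$. The empty vote is allowed. We write $W[S]$ for the restriction of $W$ to $S\subseteq\mathcal X$. Two alternatives form a *cover pair* of $W$ if they are comparable and nothing lies strictly between them.

For a profile $P=(W_1,\dots,W_n)$, the *counts* and the *margins* are
$$N_P(u,v)=|\{i:(u,v)\in W_i\}|,\qquad D_P(u,v)=N_P(u,v)-N_P(v,u).$$
The GWMG of $P$ has weights $N_P/n$, and the WMG is given by $D_P$. We study the following two quantities.

- $\mathrm{wmg}(m,w)$ is the least $n$ such that every skew-symmetric $m\times m$ integer matrix with entries in $[-w,w]$ equals $D_P$ for some $n$-voter profile $P$.
- $\mathrm{gwmg}(m,w)$ is the least $n$ such that every $m\times m$ matrix with zero diagonal and entries in $\{0,\dots,w\}$ equals $N_P$ for some $n$-voter profile $P$.

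Clearly $w\le\mathrm{wmg}(m,w)\le\mathrm{gwmg}(m,w)$. Both quantities are nondecreasing in $m$, since votes can be restricted to a subset. Throughout, $\rho=2+(\ln m)/w$, and implied constants are absolute unless we say otherwise.

A *tournament* is a skew-symmetric matrix $T$ with entries $\pm1$ off the diagonal. For a set $E$ of ordered pairs, let $T(E)=\sum_{(u,v)\in E}T(u,v)$. A profile $P$ *supports $T$ with margin $w$* if $T(u,v)D_P(u,v)\ge w$ for all $u\ne v$. In that case, for every $S\subseteq\mathcal X$,
$$\sum_{i=1}^nT(W_i[S])=\sum_{\{u,v\}\subseteq S}T(u,v)D_P(u,v)\ \ge\ w\binom{|S|}{2}.\tag{1}$$

The *discrepancy* of $T$ is
$$\mathrm{disc}(T)=m^{-2}\max_{A,B\subseteq\mathcal X}T(A\times B).$$
We call $T$ *well mixed* if $\mathrm{disc}(T)\le2/\sqrt m$. By Hoeffding's inequality, a uniformly random tournament fails to be well mixed with probability at most $4^me^{-4m}<1$. For an explicit example, let $m\equiv3\pmod4$ be a prime power and let $\chi$ be the quadratic character of $\mathbb F_m$. The *Paley tournament* $T(u,v)=\chi(u-v)$ has operator norm $\sqrt m$, so it is well mixed.

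## 3 Producing Margins with Few Voters

We first generalize the example from the introduction. Two opposed voters can adjust the margins on all cover pairs of a partial order independently, without affecting any other pair.

**Lemma 1** *Suppose that $Q_1,\dots,Q_k$ are partial orders on $\mathcal X$, and that every two alternatives form a cover pair in at least $w$ of them. Then $\mathrm{wmg}(m,w)\le2k$.*

**Proof:** Deleting any set of cover pairs from a partial order leaves a partial order. Indeed, if $u\succ z$ and $z\succ v$ remain, then $u,v$ was not a cover pair, so $u\succ v$ remains as well.

Start with the $2k$ votes $Q_i$ and $\mathrm{rev}(Q_i)$, where $\mathrm{rev}$ reverses an order. All margins are zero. For each pair whose desired margin is $D(u,v)=d>0$, choose $d$ indices $i$ for which $u,v$ is a cover pair of $Q_i$. For each chosen index, delete $v\succ u$ from whichever of the two votes contains it. The resulting margins are $D$. □

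The cover pairs of a partial order form a triangle-free graph. Hence, to beat $\log m$ using Lemma 1, we must cover a complete graph of size superexponential in $k$ by $k$ triangle-free graphs. Whether this is possible was a long-standing problem, which OpenAI [13] settled in 2026 (see also Steiner [16; 17]). **The recursion in Lemma 3 is OpenAI's.** We add the multiplicity $w$, and we show that each color class consists of cover pairs of a partial order.

The recursion uses the following lemma from [13], which originates in work of Alon et al. [2] on hat guessing. We include a proof for completeness.

**Lemma 2** *Let $H\ge2$ be an integer, $r=\lfloor2H\ln H\rfloor+1$, and $s=r^2$. There are maps $f,g:[H]^s\to[H]^s$ such that for all $x,y\in[H]^s$, some $d\in[s]$ satisfies $x_d=f(y)_d$ or $y_d=g(x)_d$.*

**Proof:** Choose $F:[H]^r\to[H]^s$ uniformly at random. Say that $x$ *avoids* $z$ if $x$ and $F(z)$ differ in every coordinate. The probability that some $x$ avoids $r$ distinct words is at most $H^sH^{r^2}e^{-rs/H}<1$. Fix an $F$ for which this does not happen.

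Let $f(y)=F(y_1,\dots,y_r)$. Given $x$, list the words $z^1,\dots,z^a$ that it avoids, where $a<r$. Set $g(x)_d=z^d_d$ for $d\le a$, and choose the other coordinates arbitrarily. If $x$ and $f(y)$ differ everywhere, then $(y_1,\dots,y_r)=z^d$ for some $d\le a$, and so $y_d=g(x)_d$. □

**Lemma 3** *Let $H,s$ be as in Lemma 2, and let $t\ge ws$ be an integer. There are $Ht$ partial orders on a set of at least $(H!)^{t-ws}2^{-Ht}$ elements such that every two elements form a cover pair in at least $w$ of the orders.*

**Proof:** For $j=1,\dots,H$, we construct $jt$ orders with this covering property on a set of $m_j$ elements, such that every chain has at most $j$ elements. We start with $m_1=1$. It suffices to achieve $m_j\ge j^{t-ws}2^{-t}m_{j-1}$ for $j\ge2$.

At most $2^tj^{ws}$ words of $[j]^t$ are at Hamming distance less than $ws$ from a given word. We can therefore greedily choose a set $\mathcal C\subseteq[j]^t$ of at least $j^{t-ws}2^{-t}$ words with pairwise distances at least $ws$.

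Index the new orders by $[t]\times[j]$. For each $p\in\mathcal C$, take a disjoint copy $B_p$ of the previous ground set. Call $B_p$ *idle* at the $t$ indices $(a,p_a)$, and *active* at the other $(j-1)t$ indices. Assign the previous orders on $B_p$ bijectively to its active indices. For an active index $i$ and $u\in B_p$, let the *level* $\ell_i(u)\in[H]$ be the size of a longest chain with top element $u$ in the assigned order. Elements of $B_p$ with the same level are incomparable in that order.

For each unordered pair of distinct words $p,q\in\mathcal C$, we add arcs in $w$ rounds. In each round, choose indices $\alpha_1,\dots,\alpha_s$ at which $B_p$ is active and $B_q$ is idle, and indices $\beta_1,\dots,\beta_s$ at which $B_q$ is active and $B_p$ is idle. Since $p$ and $q$ have distance at least $ws$, we can do this without using any index twice for this pair. For $u\in B_p$ and $v\in B_q$, let
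$$x(u)=(\ell_{\alpha_d}(u))_{d\le s},\qquad y(v)=(\ell_{\beta_d}(v))_{d\le s}.$$
For every $d\in[s]$, add the arc $v\succ u$ at index $\alpha_d$ if $x(u)_d=f(y(v))_d$, and add the arc $u\succ v$ at index $\beta_d$ if $y(v)_d=g(x(u))_d$. By Lemma 2, the pair $u,v$ receives an arc in every round. It therefore receives arcs at $w$ or more distinct indices.

Let $Q_i$ be the transitive closure of the old orders and the new arcs at index $i$. Every new arc goes from an idle copy to an active copy. Hence $Q_i$ is a partial order in which the elements of idle copies are maximal and different active copies are incomparable. Its chains have at most $j$ elements, and all old cover pairs remain cover pairs.

It remains to check that every new arc is a cover pair. Fix $i$ and an element $v$ of an idle copy. The arcs from $v$ into any one active copy all end at the same level, because $i$ was used at most once for these two copies. Since different active copies are incomparable, the heads of all arcs leaving $v$ form an antichain. If $u$ is one of these heads and $v\succ z\succ u$, then $z$ is equal to or below some head $u'$. This gives $u'\succ u$, a contradiction. □

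**Theorem 1** *For all $m\ge2$ and $w\ge1$, $\mathrm{wmg}(m,w)=O(w\rho/\ln\rho)$. As $\rho\to\infty$, $\mathrm{wmg}(m,w)\le(6+o(1))\,w\rho/\ln\rho$.*

**Proof:** Let $H=\max\{15,\lfloor\rho^{1/3}/\ln^2\rho\rfloor\}$, let $\lambda=\ln(H/(2e))\ge1$, and let
$$t=\left\lceil\frac{\ln m+wsH\ln H}{H\lambda}\right\rceil\ge ws.$$
Since $(H/e)^H\le H!\le H^H$, the logarithm of the size guaranteed by Lemma 3 is at least $Ht\lambda-wsH\ln H\ge\ln m$. By Lemma 1 and monotonicity in $m$,
$$\mathrm{wmg}(m,w)\le2Ht\le2H+\frac{2(\ln m+wsH\ln H)}{\lambda}.$$
Here $\ln m\le w\rho$, and $H\le sH\ln H=O(H^3\ln^3H)=O(\rho/\ln^3\rho)$. Moreover, $\lambda=(1/3+o(1))\ln\rho$ as $\rho\to\infty$. Both statements follow. □

## 4 Tournaments That Need Many Voters

In this section, we show that Theorem 1 is tight up to a constant factor. The reason is that a majority of few partial orders must be biased between some two large sets of alternatives.

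**Theorem 2** *If $n$ partial orders support a tournament $T$ with margin $w\ge1$, then*
$$\mathrm{disc}(T)\ge\left(\frac{w}{34n}\right)^{6n+3}.$$

The bound does not depend on $m$. The idea is as follows. If some voter makes few comparisons within a large set, then we restrict attention to that set, where this voter has little influence. This step resembles the elimination of one color in the factorial bound for Ramsey numbers [9]. When no such step remains, we show that every other vote is close to a union of few rectangles $A\times B$. Such a vote cannot correlate with a tournament of small discrepancy.

Fix positive integers $L$ and $b$. A *ladder* in a vote $W$ is a sequence of disjoint *blocks* $A_1,\dots,A_L$, each of size $b$, such that all of $A_j$ is above all of $A_{j+1}$ for each $j<L$. We say that $W$ is *thin* on a set $Y$ if every element of $Y$ has at most $\sqrt{bm}$ elements of $Y$ above it, or every element of $Y$ has at most $\sqrt{bm}$ elements of $Y$ below it. Thinness is inherited by subsets. The next lemma is Lemma 6 of Fox and Pham [8], with different constants, and we give their proof.

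**Lemma 4** *For any vote $W$ and any nonempty $R\subseteq\mathcal X$, either $R$ contains a ladder, or $W$ is thin on a subset of $R$ of size at least $|R|/(4L)$.*

**Proof:** Write $u\gg v$ if at least $b$ elements $z\in R$ satisfy $u\succ z\succ v$. This is a partial order on $R$, and a chain of $L+1$ elements in it yields a ladder. If there is no such chain, then by Mirsky's theorem $\gg$ has an antichain $Y$ with $|Y|\ge|R|/L$.

Let $\mathrm{up}(z)$ and $\mathrm{down}(z)$ count the elements of $Y$ above and below $z$ in $W$. Counting three-element chains in $Y$ gives
$$\sum_{z\in Y}\mathrm{up}(z)\,\mathrm{down}(z)\le b|Y|^2/2.$$
So for at least half of the elements $z\in Y$, one of the two factors is at most $\sqrt{b|Y|}\le\sqrt{bm}$. For at least $|Y|/4$ elements it is the same factor, and $W$ is thin on these elements. □

**Proof of Theorem 2:** Let $\delta=\mathrm{disc}(T)$, and note that $n\ge w$. Some alternative beats at least $(m-1)/2$ others, so $\delta\ge1/(4m)$ and $\delta^{2/3}m\ge1/2$. Set
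$$L=\lceil16n/w\rceil,\qquad b=\lceil\delta^{2/3}m\rceil,\qquad\Delta=\delta^{1/3}m.$$
Then $L\le17n/w$, $\sqrt{bm}\le2\Delta$, and $\delta m^2/b\le\Delta$.

Start with $S=\mathcal X$. Whenever some vote is not thin on $S$ but is thin on a subset of size at least $|S|/(4L^2)$, replace $S$ by that subset. A thin vote stays thin, so there are at most $n$ replacements. The final set $S$ therefore has size
$$\sigma\ge m(4L^2)^{-n}\ge m\left(\frac{w}{34n}\right)^{2n}.\tag{2}$$

**Claim 1** *Every vote $W$ in the profile satisfies $T(W[S])\le2\sigma^2/L+2\Delta\sigma$.*

If $W$ is thin on $S$, then $|W[S]|\le\sigma\sqrt{bm}\le2\Delta\sigma$, and the claim holds. Otherwise, $W$ is not thin on any subset of $S$ of size at least $\sigma/(4L^2)$. By Lemma 4, we can remove disjoint ladders from $S$ until the remainder $R$ has fewer than $\sigma/L$ elements. We obtain at most $\sigma/(Lb)$ ladders and at most $\sigma/b$ blocks.

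For each block $A$, let $B(A)$ be the set of elements of $S$ that are below all of $A$. The rectangles $A\times B(A)$ are disjoint subsets of $W[S]$. Together they contribute at most $(\sigma/b)\delta m^2\le\Delta\sigma$ to $T(W[S])$.

Consider a pair $(u,v)\in W[S]$ outside these rectangles. At most $\sigma^2/L$ such pairs have $u\in R$. In every other such pair, $u$ belongs to a block that is partly, but not entirely, above $v$. For a given $v$, each ladder has at most one such block: if one element of $A_j$ is above $v$, then by transitivity all earlier blocks are entirely above $v$. Hence there are at most $\sigma\cdot\frac{\sigma}{Lb}\cdot b=\sigma^2/L$ of these pairs. This proves the claim.

If $\sigma\ge2$, then (1) and Claim 1 give
$$\frac{w\sigma^2}{4}\le w\binom\sigma2\le\frac{2n\sigma^2}{L}+2n\Delta\sigma\le\frac{w\sigma^2}{8}+2n\Delta\sigma.$$
Thus $\sigma\le16n\Delta/w$. This also holds if $\sigma=1$, because $2\Delta\ge\sqrt{bm}\ge1$. Combining it with (2) gives $\delta^{1/3}\ge(w/(34n))^{2n+1}$. □

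Putting Theorems 1 and 2 together, we obtain our main result.

**Theorem 3** *For all $m\ge2$ and $w\ge1$,*
$$\mathrm{wmg}(m,w)=\Theta\left(\frac{w\rho}{\ln\rho}\right)=\Theta\left(\frac{w+\ln m}{\ln\left(2+(\ln m)/w\right)}\right).$$
*Moreover, at least $w\rho/(21\ln(34\rho))$ partial orders are needed to support any well-mixed tournament with margin $w$. In particular, Paley tournaments need $\Theta(\log m/\log\log m)$ voters for margin $1$.*

**Proof:** Suppose that $n$ votes support a well-mixed tournament $T$ with margin $w$, and let $y=n/w\ge1$. By Theorem 2,
$$\tfrac12\ln m\le\ln2+(6n+3)\ln(34y)\le10n\ln(34y).$$
Hence $\rho\le21y\ln(34y)$. If $y\le\rho$, this gives $y\ge\rho/(21\ln(34\rho))$, and if $y>\rho$, the same bound is immediate. Well-mixed tournaments exist for every $m$, and a profile with $D_P=wT$ supports $T$ with margin $w$. This proves the lower bounds. The upper bounds follow from Theorem 1. □

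Theorem 2 is itself tight up to the constant in the exponent. If $n/w$ exceeds a suitable constant, then by Theorem 1, $n$ voters support every tournament on $m_0=(n/w)^{\Omega(n)}$ alternatives with margin $w$. A well-mixed one has discrepancy $(w/n)^{\Omega(n)}$. To get arbitrarily large examples, replace the alternatives by clusters of equal size, and let all voters order each cluster linearly in the same way. This increases the discrepancy by at most $1/m_0$.

For random tournaments we can improve the constant. We apply Stearns's counting argument to every large subset, using an elementary bound on the number of orders of small width (compare [5]).

**Theorem 4** *With probability tending to $1$ as $m\to\infty$, the least number of partial orders that support a uniformly random tournament with margin $1$ lies between $(1-o(1))\ln m/\ln\ln m$ and $(6+o(1))\ln m/\ln\ln m$.*

**Proof:** The upper bound is Theorem 1. For the lower bound, fix $0<\varepsilon<1$, and let $n=\lfloor(1-\varepsilon)\ln m/\ln\ln m\rfloor$ and $\sigma_0=16(n+1)\log_2m$.

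Let $S$ have size $\sigma\ge\sigma_0$, and let $\omega=\sigma/(16n)\ge1$. Call an order on $S$ *simple* if it is empty or has no antichain of more than $\omega$ elements. By Dilworth's theorem, a nonempty simple order can be partitioned into at most $\omega$ chains. These chains can be chosen in at most $\sigma!\,2^{\sigma-1}$ ways. The comparisons from a chain $C$ to another chain $C'$ are described by a monotone lattice path, so there are at most $2^{|C|+|C'|}$ possibilities for them. Over all ordered pairs of chains this gives at most $4^{(\omega-1)\sigma}$ possibilities. Thus there are at most $\sigma!\,4^{\omega\sigma}$ simple orders on $S$.

The probability that $n$ simple orders support $T$ on some set of size $\sigma$ is therefore at most
$$m^\sigma\left(m^\sigma4^{\omega\sigma}\right)^n2^{-\binom\sigma2}\le2^{\sigma^2/16+\sigma^2/8-\sigma(\sigma-1)/2}\le2^{-\sigma^2/4}.$$
The sum of these bounds over $\sigma\ge\sigma_0$ tends to zero, so we may assume that there is no such set.

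Now suppose that $n$ votes support $T$. On every set $S$ of size at least $\sigma_0$, some vote is nonempty and has an antichain of more than $|S|/(16n)$ elements. Passing to that antichain makes one more vote empty. For large $m$ we have $m\ge\sigma_0(16n)^n$, so starting from $\mathcal X$ we can repeat this step $n+1$ times. This is impossible with $n$ votes. □

## 5 Prescribing the Counts

When the counts are prescribed, we are no longer free to add comparisons that cancel each other. The problem then becomes one of coding theory. Let $K(n,d)$ be the largest size of a binary code of length $n$ and minimum distance at least $d$.

**Theorem 5** *Let $m\ge2$ and $n,w\ge1$.*

*(a) If $m\le K(n,2w)/(n+1)$, then $\mathrm{gwmg}(m,w)\le n$.*

*(b) If $\mathrm{gwmg}(m,w)\le n$, then $m\le10n^2(\log_2m)\,K(n,2w)$.*

*Moreover, $\mathrm{gwmg}(m,w)=\Theta(w\rho)$, and for each fixed $w$, $\mathrm{gwmg}(m,w)=\log_2m+O_w(\log\log m)$ as $m\to\infty$.*

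**Proof:** For (a), we use directed cuts. Suppose that we have sets $I_u\subseteq[n]$, for $u\in\mathcal X$, such that
$$|I_u\setminus I_v|\ge w\quad\text{for all }u\ne v.\tag{3}$$
Given the desired counts $N$, assign the comparison $u\succ v$ to exactly $N(u,v)$ voters in $I_u\setminus I_v$. In any one vote, no alternative is both above and below other alternatives, so every vote is a partial order. To obtain (3), take the supports of the words of the most common weight in a largest code of distance $2w$.

For (b), let $b=\lfloor2\log_2m\rfloor+1$. Since $m^{2b}2^{-b^2}<1$, there is a tournament $T$ in which no $b$ alternatives all beat the same $b$ others. Prescribe the count $w$ on the arcs of $T$ and the count $0$ on their reversals. Every vote is then contained in $T$. By transitivity, in each vote every alternative has fewer than $b$ alternatives above it or fewer than $b$ below it.

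Let $I_z$ be the set of voters who place fewer than $b$ alternatives above $z$. Call a comparison $u\succ v$ of voter $i$ *exceptional* if $i\in I_v$ or $i\notin I_u$. Charge it to $v$ in the first case and to $u$ otherwise. Each alternative is charged at most $b-1$ times per voter, so there are at most $2nm\log_2m$ exceptional comparisons.

By Turán's theorem, some set of at least $m/(5n\log_2m)$ alternatives spans no exceptional comparison. At least a $1/(2n)$ fraction of these alternatives have the same value of $|I_z|$. If $u,v$ are two of them and $T(u,v)=1$, then all $w$ voters who report $u\succ v$ lie in $I_u\setminus I_v$. Since $|I_u|=|I_v|$, the two sets are at Hamming distance at least $2w$. This proves (b).

The greedy bound and the trivial bound give $2^n/(n+1)^{2w}\le K(n,2w)\le2^n$. Together with (a) and (b), this proves the statement for fixed $w$. With $\mathrm{gwmg}(m,w)\ge w$, it also gives $\mathrm{gwmg}(m,w)=\Omega(w+\log m)$ for all $w$.

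Finally, choose the sets $I_u$ independently and uniformly. Then $|I_u\setminus I_v|$ is binomial with mean $n/4$. By Hoeffding's inequality, (3) holds with positive probability whenever $n/4-w\ge\sqrt{n\ln m}$. Therefore
$$\mathrm{gwmg}(m,w)\le4w+O\left(\sqrt{w\ln m}+\ln m\right)=O(w\rho).\tag{4}$$
□

By Theorems 3 and 5, prescribing the counts costs a factor $\Theta(\ln\rho)$ more than prescribing the margins. This factor tends to infinity exactly when $w=o(\log m)$. The next theorem shows that for large weights the two problems even have the same leading constant. Thus the largest margin that partial orders can guarantee for every tournament is a $1/4+o(1)$ fraction of the electorate, compared with $\Theta(1/\sqrt m)$ for linear orders [1].

**Theorem 6** *If $m\to\infty$ and $w/\ln m\to\infty$, then both $\mathrm{wmg}(m,w)$ and $\mathrm{gwmg}(m,w)$ equal $(4+o(1))w$.*

**Proof:** The upper bound is (4). Let $T$ be well mixed. By (1), it suffices to show that $T(W)\le(1/8+o(1))m^2$, uniformly over all partial orders $W$. We apply Szemerédi's regularity lemma to $W$ in the manner of Prömel, Steger, and Taraz [14].

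Fix a small $\eta>0$, and cut a linear extension of $W$ into $\lceil1/\eta\rceil$ nearly equal intervals. For large $m$, the regularity lemma refines these intervals into nearly equal parts $X_1,\dots,X_h$, where $h$ is bounded in terms of $\eta$, such that all but $\eta h^2$ pairs of parts are $\eta$-regular in the comparability graph of $W$. Draw an arc $i\to j$ if $X_i$ lies in a higher interval than $X_j$ and the pair is regular with density at least $2\eta$. All but $O(\eta m^2)$ comparisons of $W$ run along arcs.

Call an arc $i\to j$ *implied* if $i\to l\to j$ for some $l$. In that case, by regularity, all but an $\eta$ fraction of the elements of $X_i$ are above at least $\eta|X_l|$ elements of $X_l$. By regularity and transitivity, each of them is above all but an $\eta$ fraction of $X_j$. So $W$ contains all but a $2\eta$ fraction of $X_i\times X_j$. Since $T$ is well mixed, this arc contributes at most $2\eta|X_i||X_j|+2m^{3/2}$ to $T(W)$.

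The digraph is acyclic, so every triangle contains an implied arc. By Mantel's theorem, at most $h^2/4$ arcs are not implied. Each of these contributes at most the number of positive entries of $T$ in $X_i\times X_j$, which is at most $|X_i||X_j|/2+m^{3/2}$. In total, $T(W)\le(1/8+O(\eta)+o(1))m^2$. Since $\eta$ is arbitrary, the theorem follows. □

## 6 Future Work

The main remaining question is the leading constant in Theorem 4, which we have only placed between $1$ and $6$. Reducing the leading constant in the number of orders used in Lemma 1 would also improve the Ramsey bound of [13]. It may be possible to gain in a different way, by not spending two voters on each order. We also do not know the complexity of deciding whether a given weighted graph is the WMG of a fixed number $n\ge2$ of partial orders. Finally, Theorem 2 shows that the majority tournament of a small electorate always has large-scale structure. Can this structure be used to speed up winner determination under pairwise scoring rules?
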